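# Learning with Restricted Training Sets: the Green's Function from Overlap Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coolen and Saad (1998) used a replica calculation to obtain closed equations for a perceptron with $N$ inputs trained on $p=\alpha N$ random examples. We give a short proof of their result, for on-line and batch learning, binary inputs and any $\alpha>0$. Like theirs, our result is conditional. It assumes closure by equipartition, replica symmetry (concentration of one overlap) and uniformly small weight components. Their formal $\delta$-constraint on the field distribution is read as a smooth window on finitely many moments, refined after $N\to\infty$ with convergent second moments. The Green's function then follows by removing a single example and performing a linear regression. One term of the 1998 on-line equation is incorrect, and we prove the corrected form that its authors published later.

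**Contents.** 1 Introduction · 2 From Microscopic to Macroscopic Laws · 3 Closure of the Macroscopic Laws · 4 Cavity Calculation of the Green's Function · 5 Applications and Tests · 6 Discussion

## 1 Introduction

When every example is fresh, the statistical mechanics of perceptron learning reduces to two differential equations, for the squared length $Q$ of the student and its overlap $R$ with the teacher. Recycling a training set of size $p=\alpha N$ spoils this reduction, because the student field $x$ and the teacher field $y$ of a training example cease to be jointly Gaussian. Coolen and Saad (1998), hereafter CS, therefore added the joint field distribution $P$ to the observables. Its evolution involves a Green's function $\mathcal A$, which measures the effect of one example on the fields of the others.

The main result of CS, collected in their section 4.4, expresses $\mathcal A$ through two saddle-point equations and thereby closes the dynamics of $\{Q,R,P\}$. It belongs to dynamical replica theory (Coolen et al, 1996) and rests on these premises:

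- *Closure and self-averaging.* The Green's function may be evaluated by equipartition over weight vectors with the current $\{Q,R,P\}$, and averaged over training sets.
- *Replica symmetry.* Two such vectors have a non-random overlap $q<1$.
- *Scaling.* Individual weights are small, and $P$ is resolved in full only after $N\to\infty$.

CS state no formal theorem. We make these premises precise in section 3 and prove their equations from them. We do not prove the premises, and CS themselves regard closure as an approximation in general.

The closest earlier work is Coolen and Saad (2000). That paper corrects the on-line law, shortens the final formula to the form we obtain, and shows that the functional saddle point is unique. It still relies on the replica calculation, and we know of no other derivation. A different theory, with two-time order parameters and no closure assumption, comes from generating functionals (Horner, 1992; Heimel and Coolen, 2001) or the dynamical cavity method (Wong et al, 2000). Fan and Wang (2026) prove equations of that type. These works do not evaluate the Green's function under equipartition.

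Removing an example is a standard device for perceptrons (Mézard, 1989; Talagrand, 2011). The two-copy argument that makes its field Gaussian goes back to Diaconis and Freedman (1984), and Wee and Tatikonda (2023a,b) develop it for non-zero overlap. What we add is the treatment of $\mathcal A$. CS average over *two* marked examples, whose inner product is of order $\sqrt N$, and must extract a remainder of order one. We sum over the second example first. This produces a vector $v$ of bounded length, so that $\xi\cdot v$ is just one more field of the first example $\xi$. Three inner products of $v$ determine the answer. No limit in the number of replicas, integration over conjugate order parameters or expansion in $N^{-1/2}$ is needed.

Section 2 derives the exact unclosed laws and section 3 states the hypotheses. Section 4 contains the calculation and ends with the theorem. Section 5 verifies the static hypotheses in an example.

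## 2 From Microscopic to Macroscopic Laws

### 2.1 Definitions

The questions $\xi^1,\dots,\xi^p$ are independent and uniform on $\{-1,1\}^N$, with $p=\alpha N$. The teacher is a fixed unit vector $B$ and the student is $J\in\mathbb R^N$. Put $x_\mu=J\cdot\xi^\mu$ and $y_\mu=B\cdot\xi^\mu$. For a function $f(x,y)$ write $f_\mu=f(x_\mu,y_\mu)$ and $\partial f=\partial f/\partial x$. The observables are $Q=|J|^2$, $R=J\cdot B$ and

$$P_J(f)=\frac1p\sum_\mu f_\mu,\qquad \mathcal A_J(f,g)=\frac1{p^2}\sum_{\mu\ne\nu}f_\mu g_\nu\;\xi^\mu\!\cdot\xi^\nu .$$

As in CS, the learning rule $G(x,y)$ is bounded, and updates occur at the times of a Poisson process of rate $N$. An on-line update ($\kappa=1$) adds $\eta G_\nu\xi^\nu/N$ to $J$, with $\nu$ uniformly random. A batch update ($\kappa=0$) adds the average of this vector over $\nu$. We take $|J(0)|$ bounded.

The letter $c$ denotes constants independent of $N$. Let $C_{\mu\nu}=\xi^\mu\cdot\xi^\nu/N$. The operator norm of a $p\times N$ matrix of independent signs exceeds $c(\sqrt p+\sqrt N+t)$ with probability at most $2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Hence every moment of $\|C\|\ge1$ is bounded in $N$.

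### 2.2 Exact Dynamical Laws

**Proposition 1.** *Let $f$ and its first three $x$-derivatives be bounded. The following laws hold when integrated over any fixed time interval, up to errors that tend to zero in mean:*

$$\dot Q=2\eta P_J(xG)+\kappa\eta^2P_J(G^2),\qquad \dot R=\eta P_J(yG),\tag{2.1}$$

$$\frac d{dt}P_J(f)=\frac1\alpha P_J(Tf)+\eta\,\mathcal A_J(\partial f,G)+\frac{\kappa\eta^2}2P_J(G^2)P_J(\partial^2f).\tag{2.2}$$

*Here $Tf=\eta G\,\partial f$ for batch learning and $Tf=f(x+\eta G,y)-f(x,y)$ for on-line learning.*

*Proof.* Each observable is its integrated drift plus a martingale. An on-line update with question $\nu$ moves $x_\mu$ by $\eta G_\nu C_{\mu\nu}$. In the drift of $P_J(f)$, the terms $\mu=\nu$ give $P_J(Tf)/\alpha$. Taylor expansion of the others gives

$$\eta\,\mathcal A_J(\partial f,G)+\frac{\eta^2}{2p^2}\sum_{\mu\neq\nu}(\partial^2f)_\mu G_\nu^2\,(1+D_{\mu\nu}),\qquad D_{\mu\nu}=\frac2N\sum_{i<j}\xi^\mu_i\xi^\mu_j\xi^\nu_i\xi^\nu_j .$$

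The remainder is at most $cNp^{-2}\sum_{\mu\ne\nu}|C_{\mu\nu}|^3$, whose mean is at most $cN^{-1/2}$.

Set $D_{\mu\mu}=0$. In $\mathbb E\operatorname{tr}D^4$, a term with four distinct indices equals $(2/N)^4\binom N2$. There are at most $2p^3$ other non-zero terms, and each is bounded. So $\mathbb E\|D\|\le cp^{3/4}$. The contribution of $D$ to the drift is at most $c\|D\|/p$, and therefore vanishes uniformly in $J$.

The jump of $P_J(f)$ differs from $\eta G_\nu(C\,\partial f)_\nu/p$ by at most $c\sum_\mu C_{\mu\nu}^2/p\le c\|C\|^2/p$. Squaring, summing over $\nu$ and multiplying by the rate $N/p$ shows that the martingale gains variance at rate at most $c\|C\|^4/N$.

A batch update moves the vector of fields by $\eta CG/p$, which has squared length at most $c\|C\|^2/p$. First-order expansion gives the drift (2.2) with error at most $c\|C\|^2/N$. The jumps of $P_J(f)$ are at most $c\|C\|/N$, so this martingale is negligible too.

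The drifts (2.1) are exact, apart from a term of size at most $c\|C\|/N$ in the batch law for $Q$. Since $P_J(x^2)\le\|C\|Q/\alpha$, Gronwall's inequality bounds the mean of $Q$, given the training set, by $c\|C\|$ on bounded time intervals. The martingales of $Q$ and $R$ gain variance at rate at most $c\|C\|^2(1+Q)/N$. ∎

CS have $Tf=\eta G\,\partial f$ in the on-line case as well. This is incorrect, since the field of the selected question moves by a finite amount. For example, take $G=\operatorname{sgn}y$ and $f=\cos x$, with initial fields that are asymptotically independent standard Gaussians. The two drifts then differ at $t=0$ by $(\cos\eta-1)e^{-1/2}/\alpha$. The jump form is that of Coolen and Saad (2000).

## 3 Closure of the Macroscopic Laws

### 3.1 Shell Ensembles

CS impose $P_J=P$ by a formal product of $\delta$-functions. As $P_J$ is atomic, this needs an interpretation. Following their order of limits, we first constrain finitely many moments.

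Call a function of $(x,y)$ *regular* if it is Borel, continuous almost everywhere and of at most exponential growth. Choose $\varphi:\mathbb R^2\to\mathbb R^k$ regular, of at most linear growth and $C^1$ in $x$, with $\partial\varphi$ regular and bounded. To exclude redundant constraints, suppose that no non-trivial linear combination of its components is almost everywhere a function of $y$ alone. Put $S=\sum_\mu\varphi(x_\mu,y_\mu)$.

For fixed $Q>R^2$, let $\langle\cdot\rangle$ be the average over the sphere $\{|J|^2=Q,\ J\cdot B=R\}$ with weight $e^{L_N(S)}$. The window $L_N\in C^2(\mathbb R^k)$ is arbitrary, subject to

$$\|\nabla L_N\|_\infty\le c,\qquad\|\nabla^2L_N\|_\infty\to0 .$$

An example, whose width in $P_J(\varphi)$ shrinks to zero, is

$$L_N(S)=-\gamma\sqrt{N+|S-p\Omega|^2}.\tag{3.1}$$

Write $J^a,J^b$ for independent samples with the same training set, and $\mathbb E$ for the average over training sets. We call the ensemble a **replica-symmetric shell** if the following limits hold in probability under $\mathbb E\langle\cdot\rangle$.

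- **(H1)** The constraint is met: $P_J(\varphi)\to\Omega$ for a constant $\Omega\in\mathbb R^k$.
- **(H2)** The weights are small: $\max_i|J_i|+\max_i|B_i|\to0$.
- **(H3)** The overlap concentrates: $J^a\cdot J^b/Q\to q$ for a constant $q<1$.

CS take the weights to be of order $N^{-1/2}$, which is stronger than (H2). They also postulate replica symmetry of the conjugate order parameters. We need no such postulate.

### 3.2 The Closure Assumption

We shall see that in a replica-symmetric shell $P_J$ converges to a law under which $y$ is standard Gaussian. Consider a sequence of such shells with the same $Q,R$, with limiting laws $P_n$ and overlaps $q_n$. We say that it **resolves** $P=P[dx|y]\,Dy$ if

$$P_n[\,\cdot\,|y]\to P[\,\cdot\,|y]\ \text{ weakly for a.e. }y,\qquad P_n(x^2)\to P(x^2)<\infty,\qquad q_n\to q<1 .$$

Here $Dy$ is the standard Gaussian measure, and constant sequences are allowed. The closure and self-averaging premises of CS become:

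- **(C)** At each time, the observables $Q,R,P_J$ of the learning process converge in probability to non-random limits $Q,R,P$ (weakly, in the case of $P_J$). At almost every time, $G$ is continuous $P$-almost everywhere, and there are shells resolving $P$, with these $Q,R$, such that for all $f\in C_c^\infty(\mathbb R^2)$

$$\lim_N\mathbb E\,\mathcal A_{J(t)}(\partial f,G)=\lim_n\lim_N\mathbb E\langle\mathcal A_J(\partial f,G)\rangle .$$

On the left, $\mathbb E$ also averages over the updates. Our task is to compute the right-hand side.

## 4 Cavity Calculation of the Green's Function

Fix a replica-symmetric shell and abbreviate

$$w=J-RB,\qquad u=x-Ry,\qquad s=Q-R^2,\qquad r=qQ-R^2,\qquad\sigma^2=s-r>0 .$$

In this section a random quantity is $O(1)$ if each of its absolute moments is bounded in $N$, and $o(1)$ if each tends to zero. For vectors this refers to the Euclidean norm. Partial averaging preserves both properties, and $O(1)\,o(1)=o(1)$. An $O(1)$ quantity that tends to zero in probability is $o(1)$.

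### 4.1 Removing One Question

Write $\xi,x,y$ for $\xi^1,x_1,y_1$. Let $\langle\cdot\rangle_0$ be the ensemble with $S$ replaced by $S_0=S-\varphi(x,y)$, and put $\lambda=\nabla L_N(S_0)$. A *cavity variable*, such as $\lambda$, is a function of the sampled students and of $\xi^2,\dots,\xi^p$ only. We write $\mathbb E_\xi$ for the average over $\xi$ with these held fixed. Then

$$\langle X\rangle=\frac{\langle XK\rangle_0}{\langle K\rangle_0},\qquad K=e^{L_N(S)-L_N(S_0)}=e^{\lambda\cdot\varphi(x,y)}+o(1).$$

Under $\mathbb E\langle\cdot\rangle_0$ the fields $x,y$ are sub-Gaussian, and $K^{\pm1}\le e^{c(1+|x|+|y|)}$. By Jensen's inequality, the density $K/\langle K\rangle_0$ and its inverse are therefore $O(1)$. By Cauchy–Schwarz, *the symbols $O(1)$ and $o(1)$ mean the same in both ensembles*, for one sample or two. In particular (H2) and (H3) hold for $\langle\cdot\rangle_0$.

Split $w=m+\zeta$ with $m=\langle w\rangle_0$. Averaging $w^a\cdot w^b=r+o(1)$ over one sample and then the other gives $w\cdot m=r+o(1)$ and $|m|^2=r+o(1)$. Thus $r\ge0$, and the Gram matrix of $B,m,\zeta^a,\zeta^b$ is $\operatorname{diag}(1,r,\sigma^2,\sigma^2)+o(1)$. By (H2), the largest component of each of these vectors is $o(1)$. The student field splits accordingly:

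$$x=Ry+h+\theta,\qquad h=\xi\cdot m,\qquad\theta=\xi\cdot\zeta .$$

Let $\Gamma$ be the expectation under which $y,h,\theta^a,\theta^b$ are independent centred Gaussians with variances $1,r,\sigma^2,\sigma^2$. Lindeberg's central limit theorem and the sub-Gaussian tails give

$$\mathbb E_\xi F(y,h,\theta^a,\theta^b)=\Gamma[F]+o(1)\tag{4.1}$$

whenever $F$ has at most exponential growth and is continuous $\Gamma$-almost everywhere. By passing to subsequences, $F$ may also depend on cavity variables in a fixed compact set, provided the continuity is joint and the growth bound is uniform.

Writing $\Gamma_\theta$ for the Gaussian average over $\theta$ alone, define the following functions of $(y,h)$:

$$Z_\lambda=\Gamma_\theta\big[e^{\lambda\cdot\varphi}\big],\qquad\langle f\rangle_\lambda=\Gamma_\theta\big[fe^{\lambda\cdot\varphi}\big]/Z_\lambda .$$

For regular $f$ and bounded $\lambda$, both $Z_\lambda^{\pm1}$ and $\langle f\rangle_\lambda$ grow at most exponentially. By dominated convergence they are jointly continuous at $(\lambda,y,h)$ for almost every $y$, so they may appear in (4.1). For continuous $\psi$ we obtain

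$$\langle\psi(\lambda)f(x,y)K\rangle_0=\big\langle\psi(\lambda)Z_\lambda\langle f\rangle_\lambda\big\rangle_0+o(1).\tag{4.2}$$

Indeed, $F=\psi(\lambda)\big(fe^{\lambda\cdot\varphi}-Z_\lambda\langle f\rangle_\lambda\big)$ has $\Gamma_\theta F=0$. Hence $\mathbb E_\xi\langle F\rangle_0^2=\langle\mathbb E_\xi F^aF^b\rangle_0=o(1)$ by (4.1).

### 4.2 Derivation of the Saddle-Point Equations

The first lemma proves what CS include in their ansatz: the field conjugate to $P$ does not fluctuate.

**Lemma 2.** *There is a constant $\lambda_\star$ such that $\lambda=\lambda_\star+o(1)$.*

*Proof.* The vector $\tilde\lambda=\nabla L_N(S)=\lambda+o(1)$ is symmetric in the questions. For continuous $\psi\ge0$ and $\varepsilon>0$, symmetry and (H1) give

$$\mathbb E\frac{\langle\psi(\tilde\lambda)(\varphi(x,y)-\Omega)\rangle}{\langle\psi(\tilde\lambda)+\varepsilon\rangle}=\mathbb E\frac{\langle\psi(\tilde\lambda)(S/p-\Omega)\rangle}{\langle\psi(\tilde\lambda)+\varepsilon\rangle}\to0 .$$

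The law of $\lambda$ under $\langle\cdot\rangle_0$ is a random measure on a fixed ball, independent of $\xi$. Let $\pi$ be any subsequential limit in distribution. Apply (4.2) and (4.1) to the left-hand side, and then let $\varepsilon\downarrow0$ by dominated convergence:

$$\mathbb E_\pi\left[\mathbf 1\Big\{\int\psi\,d\pi>0\Big\}\ \Gamma\left[\frac{\int\psi Z_\lambda(\langle\varphi\rangle_\lambda-\Omega)\,d\pi}{\int\psi Z_\lambda\,d\pi}\right]\right]=0 .$$

Take $\lambda_\star$ in the support of the mean of $\pi$, and $\psi$ with $\psi(\lambda_\star)>0$. The event in braces has positive probability, by which we may divide. The fraction is an average of $\langle\varphi\rangle_\lambda-\Omega$ over the support of $\psi$. Shrinking this support to $\lambda_\star$ gives $\Gamma[\langle\varphi\rangle_{\lambda_\star}]=\Omega$.

This equation has at most one solution. Its left side is the gradient of $\Gamma[\log Z_\lambda]$, whose Hessian $\Gamma[\operatorname{Cov}_\lambda(\varphi)]$ is positive definite because no constraint is redundant. So every limit $\pi$ is the same point mass. ∎

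By Lemma 2 and (4.2),

$$K/\langle K\rangle_0=\rho+o(1),\qquad\rho=e^{\lambda_\star\cdot\varphi(x,y)}/Z_{\lambda_\star}.\tag{4.3}$$

Write $\langle\cdot\rangle_\star=\langle\cdot\rangle_{\lambda_\star}$ and $\mathbb E_\star F=\Gamma[F\rho^a\rho^b]$. Under $\mathbb E_\star$ the pair $(y,h)$ keeps its Gaussian law. Given this pair, $x^a$ and $x^b$ are independent with law $\langle\cdot\rangle_\star$. Let $P$ be the resulting law of $(x,y)$.

**Lemma 3.** *Let $X_1,\dots,X_p$ be $O(1)$ functions of $J^a,J^b$ and the training set, which are permuted when the questions are. Suppose that their average $X$ equals $X_0+o(1)$ for a cavity variable $X_0$. If $\mathbb E_\xi[X_1\rho^a\rho^b]=\omega+o(1)$ for a constant $\omega$, then $X=\omega+o(1)$. For functions of one sample the factor $\rho^b$ may be omitted.*

*Proof.* By symmetry, (4.3) and $\mathbb E_\xi[\rho^a\rho^b]=1+o(1)$,

$$\mathbb E\langle(X-\omega)^2\rangle=\mathbb E\langle(X-\omega)(X_1-\omega)\rangle=\mathbb E\big\langle(X_0-\omega)\,\mathbb E_\xi[(X_1-\omega)\rho^a\rho^b]\big\rangle_0+o(1)\to0 .\qquad∎$$

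For regular $f,g$, Lemma 3 and (4.1) give

$$\frac1p\sum_\mu f(x^a_\mu,y_\mu)\,g(x^b_\mu,y_\mu)=\mathbb E_\star\big[\langle f\rangle_\star\langle g\rangle_\star\big]+o(1).\tag{4.4}$$

**The functional equation.** Taking $g=1$ shows that $P_J\to P$. Put $h=\sqrt r\,z$ with $z$ standard Gaussian, $\beta=\sqrt r/\sigma^2$, and $M(dx|y)=e^{-u^2/2\sigma^2+\lambda_\star\cdot\varphi}dx$. The definition of $P$ now reads

$$P(f)=\int\!Dy\,Dz\,\langle f\rangle_\star,\qquad\langle f\rangle_\star=\frac{\int M(dx|y)\,e^{\beta xz}f}{\int M(dx|y)\,e^{\beta xz}} .\tag{4.5}$$

This is the first saddle-point equation of CS, whose $\chi$ is $\alpha\lambda_\star\cdot\varphi$ and whose scalar $B$ is $\beta$.

Put $\bar u=\langle u\rangle_\star$, $\bar\theta=\bar u-h$ and

$$\Phi(x,y)=\sigma^{-2}\,\mathbb E_\star[u-\bar u\mid x,y].\tag{4.6}$$

Since $\partial_h\langle f\rangle_\star=\operatorname{Cov}_\star(f,u)/\sigma^2$, Gaussian integration by parts in $h$ gives

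$$\mathbb E_\star[hf]=\frac r{\sigma^2}\,\mathbb E_\star\operatorname{Cov}_\star(f,u)=rP(f\Phi).\tag{4.7}$$

**The scalar equation.** On the $(N-2)$-dimensional sphere over which $w^a$ ranges, the tangent field $w^b-(w^a\cdot w^b)w^a/s$ has divergence $-(N-2)\,w^a\cdot w^b/s$. Integrate by parts against $e^{L_N(S)}$ and use the symmetry of the questions:

$$(N-2)\,\mathbb E\langle w^a\cdot w^b\rangle=p\,\mathbb E\Big\langle\tilde\lambda^a\cdot\partial\varphi(x^a,y)\,\big[su^b-(w^a\cdot w^b)u^a\big]\Big\rangle .$$

Put $\ell=\lambda_\star\cdot\partial\varphi$. By (H3), Lemma 2, (4.3) and (4.1), this identity becomes in the limit

$$r=\alpha\,\mathbb E_\star\big[s\langle\ell\rangle_\star\bar u-r\langle\ell u\rangle_\star\big].$$

Integration by parts in $x$ gives $\sigma^2\langle\ell\rangle_\star=\bar\theta$ and $\sigma^2\langle\ell u\rangle_\star=\bar\theta\bar u+\operatorname{Var}_\star u-\sigma^2$. By (4.7), $\mathbb E_\star[h\bar\theta]=r\,\mathbb E_\star[\operatorname{Var}_\star u-\sigma^2]/\sigma^2$. Hence $r=\alpha\,\mathbb E_\star[\bar\theta\bar u-h\bar\theta]$, that is,

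$$r=\alpha\,\mathbb E_\star\big[(\bar u-\sqrt r\,z)^2\big].\tag{4.8}$$

To compare with CS, expand the square using $\mathbb E_\star\bar u^2=P(u^2)-\mathbb E_\star\operatorname{Var}_\star u$ and $\mathbb E_\star[z\bar u]=\beta\,\mathbb E_\star\operatorname{Var}_\star u$. For $r>0$ the result is their second saddle-point equation,

$$P(x^2-2Rxy)-qQ\Big(\frac1\alpha-1\Big)+\frac{R^2}\alpha=\Big(2\sqrt r+\frac1\beta\Big)\int\!Dy\,Dz\;z\langle x\rangle_\star .$$

The form (4.8) also covers $r=0$.

### 4.3 The Green's Function by Regression

For Gaussian inputs and orthogonal $B,m,\zeta$, the next statement is ordinary linear regression. For binary inputs it holds in norm, so it can be paired with any vector of bounded length.

**Lemma 4.** *For $F(y,h,\theta)$ as in (4.1),*

$$\mathbb E_\xi[\xi F]=\Gamma[yF]\,B+\Gamma[hF]\,\frac mr+\Gamma[\theta F]\,\frac\zeta{\sigma^2}+o(1),$$

*where the middle term is omitted if $r=0$.*

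*Proof.* First let $F=e^{i\xi\cdot n}$, with $n=t_1B+t_2m+t_3\zeta$ for fixed $t_1,t_2,t_3$. Component $j$ of the left side is $i\sin n_j\prod_{l\ne j}\cos n_l$. As $\max_j|n_j|=o(1)$, the whole vector is $i\,n\,e^{-|n|^2/2}+o(1)$, which is the claim. (If $r=0$ then $m=o(1)$.)

Linear combinations of these exponentials are dense in $L^2(\Gamma)$. Bessel's inequality and (4.1) give $|\mathbb E_\xi[\xi F]|^2\le\Gamma[|F|^2]+o(1)$, and the three terms on the right have squared norm at most $c\,\Gamma[|F|^2]$. The claim therefore extends to all $F$ by approximation. ∎

Let $f,g$ be regular. Lemma 4 with $F=f\rho$, together with (4.7), gives for every $r\ge0$

$$\mathbb E_\xi[\xi f\rho]=P(yf)\,B+P(f\Phi)\,m+\big[P(uf)-rP(f\Phi)\big]\frac\zeta{\sigma^2}+o(1).\tag{4.9}$$

Now $\mathcal A_J(f,g)$ is the average of $X_\mu=f_\mu\,\xi^\mu\cdot p^{-1}\sum_{\nu\ne\mu}g_\nu\xi^\nu$, and

$$X_1=f(x,y)\;\xi\cdot v,\qquad v=\frac1p\sum_{\nu\ge2}g_\nu\xi^\nu .$$

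The vector $v$ is a cavity variable, with $|v|^2\le\|C\|P_J(g^2)/\alpha=O(1)$. Its inner products with $B$, $w^a$ and $w^b$ are averages of the form (4.4), with one term omitted. Thus, up to $o(1)$,

$$v\cdot B=P(yg),\qquad v\cdot w=P(ug),\qquad v^a\cdot w^b=\mathbb E_\star[\langle g\rangle_\star\bar u]=P(ug)-\sigma^2P(g\Phi).$$

Average the last relation over $J^b$ in $\langle\cdot\rangle_0$, and subtract the result from the second. Again up to $o(1)$,

$$v\cdot m=P(ug)-\sigma^2P(g\Phi),\qquad v\cdot\zeta=\sigma^2P(g\Phi).$$

The inner product of (4.9) with $v$ is therefore $\mathbb E_\xi[X_1\rho]=\mathcal A(f,g)+o(1)$, where

$$\mathcal A(f,g)=P(yf)P(yg)+P(uf)P(g\Phi)+P(f\Phi)P(ug)-s\,P(f\Phi)P(g\Phi).\tag{4.10}$$

Given the cavity variables, $\xi\cdot v$ is sub-Gaussian with scale $|v|$, so $X_1=O(1)$. The same holds with $f$ and $g$ exchanged. Deleting the terms with $\mu=1$ or $\nu=1$ thus changes $\mathcal A_J$ by $O(1)/p$, and it leaves a cavity variable. Lemma 3 now gives

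$$\mathcal A_J(f,g)=\mathcal A(f,g)+o(1).$$

**The form given by CS.** Let primes denote evaluation at $(x',y')$. By (4.10), the density of $\mathcal A$ with respect to $P\otimes P$ is

$$\tilde{\mathcal A}=yy'+u\Phi'+\Phi u'-s\,\Phi\Phi'.\tag{4.11}$$

CS treat $M$ and $P[x|y]$ as smooth densities that may be differentiated under the integral sign. They write

$$\tilde{\mathcal A}=\sigma^2(J_1J_1'-\tilde J_1\tilde J_1')+qQ\,(J_1-\tilde J_1)(J_1'-\tilde J_1')+J_2J_2'+R(J_1-\tilde J_1)J_2'+R(J_1'-\tilde J_1')J_2,$$

with

$$J_1=\partial_x\log\frac MP+\frac u{\sigma^2},\qquad\tilde J_1=\mathbb E_\star\Big[\Big\langle\partial_x\log M+\frac u{\sigma^2}\Big\rangle_\star\Bigm|x,y\Big],$$

$$J_2=\partial_y\log\frac MP-\frac{Rx}{\sigma^2}+y-\mathbb E_\star\Big[\Big\langle\partial_y\log M-\frac{Rx}{\sigma^2}\Big\rangle_\star\Bigm|x,y\Big].$$

In that smooth case, differentiating (4.5) and using (4.7) gives

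$$\partial_x\log\frac PM=\beta\,\mathbb E_\star[z\mid x,y]=\frac{r\Phi}{\sigma^2},\qquad\partial_y\log\frac PM=\mathbb E_\star\big[\langle\partial_y\log M\rangle_\star\mid x,y\big].$$

Integration by parts gives $\langle\partial_x\log M\rangle_\star=-\beta z$. Hence

$$\sigma^2J_1=u-r\Phi,\qquad\tilde J_1=J_1-\Phi,\qquad J_2=y-R\Phi .$$

The first term of their expression equals $u\Phi'+\Phi u'-(2r+\sigma^2)\Phi\Phi'$, and the other four add up to $yy'+r\Phi\Phi'$. The total is (4.11).

### 4.4 Infinite Resolution

The equations just derived have the same form for every $\varphi$. CS pass to infinitely many constraints without further argument. The following lemma justifies this step.

**Lemma 5.** *Suppose a sequence of replica-symmetric shells resolves $P$. Then (4.5) and (4.8) hold for $P$ and $q$, with a measure $M$ that is unique up to a factor depending on $y$. For bounded $f,g$ that are continuous $P$-almost everywhere, the Green's functions of the shells converge to (4.10).*

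*Proof.* Fix $y$ at which the conditional laws converge and $P[\,\cdot\,|y]$ has a second moment. Let $M_n^z$ be the probability measure proportional to $e^{\beta_nxz}M_n(dx|y)$. These laws increase stochastically with $z$, and their Gaussian mixtures $P_n[\,\cdot\,|y]$ are tight. Hence $(M_n^z)_n$ is tight for each $z$.

If $M_n^z[-l,l]\ge\frac12$, then $\int e^{\beta_nxz}dM_n^0\le2e^{\beta_nl|z|}$. Such a bound at $2z$ makes $e^{\beta_nxz}$ uniformly integrable. So along any subsequence with $M_n^0\to M$, all the tilted laws converge to the tilts of $M$, and $M$ solves (4.5) at $y$.

Uniqueness is the usual relative entropy argument for prescribed marginals (cf. Csiszár, 1975). Two solutions define equivalent laws $\Pi,\Pi'$ of $(x,z)$ with the same marginals, and $\log(d\Pi/d\Pi')=U(x)+V(z)$. Here $V$ is the difference of the two log-normalisers in (4.5). Each has derivative $\beta\langle x\rangle_\star\in L^2(Dz)$, so $V$ is integrable. Jensen's inequality gives $\mathbb E_{\Pi'}[V|x]\le-U\le\mathbb E_\Pi[V|x]$, so $U$ is integrable too. The two relative entropies therefore sum to $\int(U+V)\,d(\Pi-\Pi')=0$, and $\Pi=\Pi'$.

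It follows that the laws of $(y,z,x^a,x^b)$ converge along the whole sequence. Their second moments converge by assumption. Equation (4.8) can be written as $r=\alpha\mathbb E_\star[(u^a-\sqrt rz)(u^b-\sqrt rz)]$, and $\sigma^2P(f\Phi)=\mathbb E_\star[f(x^a,y)(u^a-u^b)]$. Both pass to the limit, as do $P(yf)$ and $P(uf)$. ∎

### 4.5 Summary

**Theorem.** *Let $\alpha>0$, and let the questions be independent and uniform on $\{-1,1\}^N$.*

1. *In every shell ensemble of section 3.1 that satisfies (H1)–(H3), $P_J(f)$ and $\mathcal A_J(f,g)$ converge in all moments to constants, for all regular $f,g$. The limit $P$ and the overlap $q$ satisfy the saddle-point equations (4.5) and (4.8). The limiting Green's function is (4.10), with $\Phi$ given by (4.6).*

2. *The same equations and formula hold at infinite resolution, for every $P$ resolved by such shells and all bounded $f,g$ that are continuous $P$-almost everywhere.*

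3. *If $G$ and $|J(0)|$ are bounded and the closure assumption (C) holds, the limiting observables obey the following closed laws, in integrated form and for all $f\in C_c^\infty(\mathbb R^2)$:*

$$\dot Q=2\eta P(xG)+\kappa\eta^2P(G^2),\qquad\dot R=\eta P(yG),$$

$$\frac d{dt}P(f)=\frac1\alpha P(Tf)+\eta\iint\partial f(x,y)\,\tilde{\mathcal A}\,G(x',y')\,dP\,dP'+\frac{\kappa\eta^2}2P(G^2)P(\partial^2f).$$

*Here $\tilde{\mathcal A}$ is (4.11) and $T$ is as in Proposition 1.*

*Proof.* Part 1 was proved in sections 4.1–4.3, and part 2 is Lemma 5. For part 3, let $N\to\infty$ in (2.1) and in the mean of (2.2), using (C) and part 2. The bounds $|\mathcal A_J(\partial f,G)|\le c\|C\|$ and $\mathbb E P_J(x^2+y^2)\le c$, the latter from the proof of Proposition 1, provide the required domination and uniform integrability. ∎

These are the equations of section 4.4 of CS in weak form, with the on-line term corrected as explained in section 2.2.

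## 5 Applications and Tests

### 5.1 Hebbian Shells

We check that (H1)–(H3) can hold with $r>0$ and non-Gaussian $P$. Let $\max_i|B_i|\to0$. Take $\varphi=u\operatorname{sgn}y$ and the window (3.1), with $\alpha\Omega^2<s$.

Then $S=p\,w\cdot b$, where $b$ is the projection of $p^{-1}\sum_\mu\xi^\mu\operatorname{sgn}y_\mu$ orthogonal to $B$. The summands are independent, with sub-Gaussian coordinates. Their projected mean tends to zero in norm, by the proof of Lemma 4 applied to a function of $y$ alone. A union bound and a variance computation give $\max_i|b_i|\to0$ and $|b|^2\to1/\alpha$ in probability.

The coordinate $\tau=w\cdot b/|b|$ has density proportional to $(s-\tau^2)^{(N-4)/2}e^{L_N(p|b|\tau)}$. For a large constant $\gamma$ it concentrates at $\sqrt\alpha\,\Omega$, by Laplace's method. Given $\tau$, the rest of $w$ is uniform on a sphere. So (H1)–(H3) hold with $r=\alpha\Omega^2$.

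The theorem says that $P[\,\cdot\,|y]$ is Gaussian with mean $Ry+\Omega\operatorname{sgn}y$ and variance $s$, and that

$$\bar\theta=\Omega\operatorname{sgn}y,\qquad\Phi=(u-\Omega\operatorname{sgn}y)/s .$$

Equation (4.8) returns $r=\alpha\Omega^2$, as it should. For batch learning with $G=\operatorname{sgn}y$, the closed laws are solved within this family by

$$R=R_0+\eta t\sqrt{2/\pi},\qquad\Omega=\eta t/\alpha,\qquad s=s_0+\eta^2t^2/\alpha\qquad(s_0>0).$$

This is the batch solution found by CS, including their value $qQ=R^2+\eta^2t^2/\alpha$.

### 5.2 Infinite Training Sets

For $\Omega=0$ the fields are jointly Gaussian, and $\tilde{\mathcal A}=yy'+uu'/s$. Drop the term $P(Tf)/\alpha$, as is appropriate for $\alpha=\infty$. The equation for $P$ then has a drift linear in $(x,y)$ and a diffusion coefficient independent of $(x,y)$, so it admits Gaussian solutions. Their conditional mean $Ry$ and variance $s$ obey $\dot R=\eta P(yG)$ and $\dot s=2\eta P(uG)+\kappa\eta^2P(G^2)$. These are the classical laws for $R$ and $Q=s+R^2$.

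## 6 Discussion

Each ingredient of the replica formula has a direct source. The functional saddle-point equation is the law of one reinserted question. The scalar equation is integration by parts on the sphere. The Green's function has rank at most three because the reinserted question is biased along only three directions: the teacher, the mean student and the deviation from that mean. Self-averaging within a shell is a consequence of the argument.

Three matters lie outside the theorem.

*(i) Closure.* Nothing here shows that the learning process satisfies (C). Proposition 1 and parts 1 and 2 of the theorem do not depend on it.

*(ii) Range of replica symmetry.* We verified (H1)–(H3) only for the shells of section 5. We do not determine which $P$ can be resolved by replica-symmetric shells, nor whether (4.8) has a unique root $q$.

*(iii) Sharp constraints.* Conditioning our ensemble on $S$ gives exact equipartition on a level set of $S$. By part 1, the average of $\mathcal A_J$ over this level set tends to (4.10), except on an event of vanishing probability in the ensemble. We make no claim about a single prescribed level set.
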